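# Ergodicity thresholds for mixed-state spatio-temporal auto-models

Claude

*Autonomous unpublished manuscript*

**Abstract**

Mixed-state auto-models describe lattice data in which exact zeros occur alongside continuous values. We study the ergodicity of the temporal dynamics that Hardouin and Crivelli built on these models, for a finite set of sites. The mixed auto-normal dynamics with linear coefficients is geometrically ergodic if and only if an explicit matrix $M$ has spectral radius less than one, and it explodes if this radius exceeds one. At radius one there is no invariant probability when $M$ has a single eigenvalue of modulus one, counted with multiplicity. With a double eigenvalue 1, however, the zeros alone can stabilize the chain: we construct positive recurrent models of this kind with any prescribed number of finite moments. For the mixed auto-exponential dynamics, under a local boundedness assumption, we replace the uniform lower bound on the rates by a bound of order $1/\|x\|$, with the optimal constant.

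**Keywords:** mixed-state variable, auto-models, Markov chain of Markov fields, geometric ergodicity, unit root

## 1 Introduction

Rainfall records and motion maps extracted from video contain many exact zeros among real values. Hardouin and Yao ([10]) adapted Besag's auto-models ([2]) to such observations. Hardouin and Crivelli ([9]) added time, through the Markov chains of Markov fields of [8]. Inference for the resulting models rests on ergodicity, which is the subject of this paper.

For the mixed auto-exponential dynamics, Proposition 2 of [9] gives positive recurrence and a law of large numbers when the coefficients are continuous and the rates are bounded away from zero. For the mixed auto-normal dynamics, Propositions 3 and 4 of [9] assert the same conclusion as soon as the model is well defined. These two statements need a further hypothesis, since we shall see that a well defined model can explode. We determine when the model with linear coefficients is geometrically ergodic, and we examine the boundary of this region.

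Neighbouring models have been much studied. The stability of a deterministic skeleton is a classical sufficient condition for geometric ergodicity ([5]), recently developed for censored vector autoregressions in [6]. Time series specified conditionally on both past and future are treated in [3]; their transitions differ from ours. The unit root autoregressions of [13] are ergodic thanks to a restoring term that acts at all large values. Here the zeros act only near finitely many hyperplanes, which the chain can cross. This recalls the walks with a permeable membrane of [4], where scaling limits are studied, and the zero-drift walks of [1], which reflecting walls can make positive recurrent.

Section 2 fixes the notation. In section 3 we treat the auto-exponential dynamics. Under local boundedness, its rates may decrease like $\kappa/\|x\|$, and we find the critical value of $\kappa$.

Section 4 contains the main results, which concern the auto-normal dynamics with linear coefficients. Geometric ergodicity is equivalent to $\rho<1$, where $\rho$ is the spectral radius of an explicit matrix (Proposition 2). When $\rho=1$, a single simple root on the unit circle excludes positive recurrence (Proposition 3), but a double root does not (Proposition 4). For cooperative models with a primitive temporal interaction, this gives an exact criterion for positive recurrence (Proposition 5). The cases $\rho\ne1$ follow classical lines once Lemma 1 is known, so most of the work concerns $\rho=1$. In section 5 we check that the models fitted in [9] are geometrically ergodic.

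## 2 Mixed-state spatio-temporal modelling

### 2.1 The Markov chain

Let $S$ be a finite set of sites. The state space $E$ of a site is $[0,\infty)$ in section 3 and $\mathbb R$ in section 4. We write $\delta^*(a)=\mathbf 1_{a\neq0}$ and $\operatorname{supp}x=\{i:x_i\ne0\}$. The reference measure on $E^S$ is $\nu=(\delta_0+\mathrm{Leb})^{\otimes S}$. It is the sum of the Lebesgue measures on the *faces* $\{y:\operatorname{supp}y=A\}$, $A\subset S$.

The chain $X=\{X(t),\,t\ge0\}$ has transition
$$P(x,dy)=Z(x)^{-1}\exp Q(y\mid x)\,\nu(dy),\qquad Q(0\mid x)=0 .$$
It is *well defined* if $Z(x)<\infty$ for all $x$. We denote by $Y$ a variable with law $P(x,\cdot)$, and by $\tau$ the first time $t\geq1$ at which $X(t)=0$. Without subscripts, $c$ and $C$ are positive constants which may change from line to line.

Since $P(x,\{0\})=1/Z(x)>0$, the chain is irreducible and aperiodic, and every set on which $Z$ is bounded is small. An invariant probability $\pi$, if there is one, is unique and charges $\{0\}$; moreover $\mathbb P_0(\tau<\infty)=1$ in that case. The chain is *geometrically ergodic* if $P^t(x,\cdot)\to\pi$ in total variation at a geometric rate, for every $x$.

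### 2.2 Ergodicity criteria

We use the following results of [14], valid for an irreducible aperiodic chain. The functions $V$ and $f$ are finite and measurable, $B$ is a small set and $b$ is a constant.

**[C1]** If $V\ge1$ and $PV\le\beta V+b\mathbf 1_B$ with $\beta<1$, then the chain is positive Harris recurrent and $\pi(V)<\infty$. Moreover $\sup_{|\varphi|\le V}|P^t\varphi(x)-\pi(\varphi)|\le CV(x)\beta_1^t$ for some $\beta_1<1$, and the central limit theorem holds when $\varphi^2\le CV$, with a possibly null variance (Theorems 15.0.1, 16.0.1 and 17.0.1).

**[C2]** If $V\ge0$, $f\ge1$ and $PV\le V-f+b\mathbf 1_B$, then the chain is positive Harris recurrent. If $\pi$ is an invariant probability, $V,f\ge 0$ and $PV\le V-f+b$, then $\pi(f)\le b$ (Theorems 11.3.4 and 14.3.7).

**[C3]** A positive Harris recurrent chain satisfies the law of large numbers $t^{-1}\sum_{j<t}\varphi(X(j))\to\pi(\varphi)$ a.s., for every $\pi$-integrable $\varphi$ and every initial state (Theorem 17.0.1).

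**[C4]** If $X$ is geometrically ergodic, then $\mathbb E_0e^{c\tau}<\infty$ for some $c>0$ (Kendall's theorem, Theorem 15.1.1).

## 3 The mixed auto-exponential dynamics

The energy is that of equation (5) of [9]:
$$Q(y\mid x)=\sum_i\{a_i\delta^*(y_i)-b_iy_i\}+\sum_{\{i,j\}}\{c_{ij}\delta^*(y_i)\delta^*(y_j)-f_{ij}y_i\delta^*(y_j)-f_{ji}y_j\delta^*(y_i)+e_{ij}y_iy_j\}.$$
All the coefficients are measurable functions of $x$. We put
$$\ell(x)=\min_{i\in S}\ \min_{A\subset S\setminus\{i\}}\Big(b_i(x)+\sum_{j\in A}f_{ij}(x)\Big),$$
and we assume:

**(A)** $\ell(x)>0$ and $e_{ij}(x)\le0$ for all $x,i,j$.

**(L)** On every bounded set, the $a_i$ and $c_{ij}$ are bounded above and $\ell$ is bounded away from zero.

Let $\|\cdot\|$ be a norm which is non-decreasing in each coordinate on $[0,\infty)^S$. Let $\chi=(\chi_i)_{i\in S}$ have independent standard exponential coordinates. We define
$$\kappa=\liminf_{\|x\|\to\infty}\|x\|\,\ell(x),\qquad \kappa^*=\exp\mathbb E\ln\|\chi\| .$$
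Proposition 2 of [9] assumes (A), the continuity of the coefficients, and $\inf\ell>0$. These imply (L) and $\kappa=\infty$.

**Proposition 1** *Assume (A) and (L).*

*(i) If $\kappa>\kappa^*$, the chain is geometrically ergodic, and the law of large numbers holds for every $\pi$-integrable function. Moreover $\int\|x\|^rd\pi<\infty$ for each $r>0$ such that $\mathbb E\|\chi\|^r<\kappa^r$.*

*(ii) If $\eta=\inf\ell>0$, the geometric convergence is uniform in the initial state, and $\int\exp(\eta'\sum_ix_i)\,d\pi<\infty$ for all $\eta'<\eta$.*

*(iii) The constant $\kappa^*$ cannot be lowered. Every value $\kappa\in(0,\kappa^*)$ is attained by a model with continuous coefficients which satisfies (A) and (L) and has no invariant probability.*

Proof: On the face with support $A$ we have
$$Q(y\mid x)\le\sum_{i\in A}a_i+\sum_{\{i,j\}\subset A}c_{ij}-\ell(x)\sum_iy_i .$$
By (L), $Z$ is bounded on bounded sets, which are therefore small.

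Given the other coordinates, $Y_i$ is a mixture of $\delta_0$ and an exponential law with rate
$$b_i+\sum_{j\ne i}\big(f_{ij}\delta^*(y_j)-e_{ij}y_j\big)\ge\ell(x).$$
This law is stochastically dominated by that of $\chi_i/\ell(x)$. By averaging, so is the law of $Y_i$ given any subset of the other coordinates. Drawing the coordinates successively by inversion, we obtain a coupling in which $Y_i\le\chi_i/\ell(x)$ for all $i$.

(i) For $V=1+\|x\|^r$ we get $PV\le1+\ell(x)^{-r}\mathbb E\|\chi\|^r$. Thus $PV$ is bounded on bounded sets, and $\limsup_{\|x\|\to\infty} PV/V\le\kappa^{-r}\mathbb E\|\chi\|^r$. Since $(\mathbb E\|\chi\|^r)^{1/r}\to\kappa^*$ as $r\downarrow0$, this bound is less than one for small $r$. We conclude with [C1] and [C3]. The logarithmic condition is the one familiar from random difference equations ([12]).

(ii) For $V=\exp(\eta'\sum_i x_i)$ with $0<\eta'<\eta$, we get $PV\le K=(1-\eta'/\eta)^{-|S|}$. The bounded set $\{V\le2K\}$ is therefore reached in one step with probability at least $1/2$. Hence $\inf_xP^2(x,\{0\})>0$, which is Doeblin's condition. Finally $\pi(V)=\pi(PV)\le K$.

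(iii) Take $b_i(x)=\kappa/(1+\|x\|)$ and all other coefficients zero. The sites are conditionally independent, and each is non-zero with probability $1/(1+b_i(x))$. Define $W(0)=0$ and $W(t)=\chi(t)(1+\|W(t-1)\|)/\kappa$, with independent copies $\chi(t)$ of $\chi$. Considering the event that no site ever vanishes, we find
$$\mathbb P_0(\tau=\infty)\ge\mathbb E\prod_{t\ge0}\Big(1+\frac{\kappa}{1+\|W(t)\|}\Big)^{-|S|}.$$
Since $\kappa<\kappa^*$, the norm $\|W(t)\|\ge\prod_{j\le t}(\|\chi(j)\|/\kappa)$ grows geometrically a.s. The product is thus a.s. positive, and no invariant probability exists. ∎

## 4 The mixed auto-normal dynamics

### 4.1 The model with linear coefficients

We consider the model (12) of [9], with arbitrary real parameters and arbitrary neighbourhoods:
$$\begin{aligned}Q(y\mid x)={}&\sum_i\Big\{\Big(a_i+\sum_l\alpha_{li}\delta^*(x_l)\Big)\delta^*(y_i)-b_iy_i^2+\Big(c_i+\sum_l\varepsilon_{li}x_l\Big)y_i\Big\}\\&+\sum_{\{i,j\}}\{e_{ij}\delta^*(y_i)\delta^*(y_j)+k_{ij}y_iy_j\}.\end{aligned}\tag{1}$$
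Define the matrices $\Delta$ and $\Gamma$ by $\Delta_{ii}=2b_i$, $\Delta_{ij}=-k_{ij}$ for $i\ne j$, and $\Gamma_{il}=\varepsilon_{li}$.

Integrability on the full face $\{\operatorname{supp}y=S\}$ requires $\Delta$ to be positive definite, and this ensures integrability on every face. So *the model is well defined if and only if $\Delta$ is positive definite*, which we assume from now on. We put
$$M=\Delta^{-1}\Gamma,\qquad d=\Delta^{-1}(c_i)_{i\in S},\qquad m(x)=Mx+d,$$
and we denote by $\rho$ the spectral radius of $M$. The parameters $a_i,\alpha_{li},e_{ij}$, which govern the zeros, do not enter $M$.

Write $\langle y,y'\rangle_\Delta=y^T\Delta y'$, and let $|\cdot|_\Delta$ be the associated norm. Completing the square gives
$$P(x,dy)=Z_\emptyset(x)^{-1}\,w(\operatorname{supp}x,\operatorname{supp}y)\,e^{-|y-m(x)|_\Delta^2/2}\,\nu(dy),$$
where $w$ takes finitely many positive values. For $T\subset S$ we also introduce the transition in which the sites of $T$ have no atom:
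$$P_T(x,dy)=Z_T(x)^{-1}\,w(T\cup\operatorname{supp}x,\operatorname{supp}y)\,\mathbf 1_{T\subset\operatorname{supp}y}\,e^{-|y-m(x)|_\Delta^2/2}\,\nu(dy).$$
Thus $P=P_\emptyset$. Under any of these transitions we write $\xi=Y-m(x)$.

**Lemma 1** *The following hold with constants independent of $x$ and $T$.*

*(a) We have $c\le Z_T(x)\le C$. Hence $P_T(x,B)\ge c\int_Be^{-|y-m(x)|^2_\Delta/2}dy$ for Borel sets $B$, and every set on which $m$ is bounded is small for $P$.*

*(b) Under $P_T(x,\cdot)$, $\mathbb E\exp(c|\xi|^2)\le C$.*

*(c) If $T\subset\operatorname{supp}x$, then $\ln(Z_\emptyset(x)/Z_T(x))$ and $\|P(x,\cdot)-P_T(x,\cdot)\|_{TV}$ are at most $C\sum_{i\in T}e^{-cm_i(x)^2}$.*

*(d) If $z$ and $Mz$ vanish outside $T$, then $P_T(x+z,\cdot)$ is the translate of $P_T(x,\cdot)$ by $Mz$.*

*(e) If $h$ vanishes outside $T$, then $\mathbb E\langle\xi,h\rangle_\Delta=0$ under $P_T(x,\cdot)$.*

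Proof: The integral of $e^{-|y-m|_\Delta^2/4}$ over any face is bounded uniformly in $m$. The integral of $e^{-|y-m|_\Delta^2/2}$ over the full face is a positive constant. This gives (a) and (b).

On a face where $y_i=0$ we have $e^{-|y-m|_\Delta^2/4}\le e^{-cm_i^2}$. Therefore $P(x,\{y_i=0\})\le Ce^{-cm_i(x)^2}$. If $T\subset\operatorname{supp}x$, then $P_T(x,\cdot)$ is $P(x,\cdot)$ conditioned on $\{T\subset\operatorname{supp}Y\}$. This event has probability $Z_T(x)/Z_\emptyset(x)\ge c$, and (c) follows.

A translation supported in $T$ preserves the Lebesgue measure of each face whose support contains $T$. This proves (d). On such a face, $Y$ is Gaussian and its mean is the $\Delta$-orthogonal projection of $m(x)$ on the span of the face. This span contains $h$, which proves (e). ∎

**Ergodicity of the dynamics**

**Proposition 2** *The well defined model (1) is geometrically ergodic if and only if $\rho<1$. It has an invariant probability satisfying $\int e^{c|x|}d\pi<\infty$ for some $c>0$ if and only if $\rho<1$. More precisely:*

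*(i) If $\rho<1$, then $\int e^{c|x|^2}d\pi<\infty$ for some $c>0$. The law of large numbers holds for all $\pi$-integrable functions, and the central limit theorem holds for all measurable functions of polynomial growth.*

*(ii) If $\rho>1$, then $\liminf_t\rho^{-t}|X(t)|>0$ a.s., for every initial state.*

*(iii) If $\rho=1$, then $\mathbb P_0(\tau>t)\ge\exp(-Ct^{1/3})$ for all $t\ge1$. Any invariant probability satisfies $\pi(|x|\ge R)\ge\exp(-C\sqrt R)$ for all $R\ge1$.*

For instance, one site with $b=1/2$ and $\varepsilon=2$ satisfies condition (AG) of [9], and the chain explodes. The proof given there bounds conditional moments, but these bounds are not uniform in the past state.

Proof: (i) Choose a norm for which $\|M\|\le\beta$, with $0<\beta<1$. By convexity,
$$\|Y\|^2\le\beta\|x\|^2+(1-\beta)^{-1}\|d+\xi\|^2 .$$
For small $\vartheta>0$ and $V=\exp(\vartheta\|x\|^2)$, Lemma 1(b) gives $PV\le CV^\beta$. Bounded sets are small, so [C1] and [C3] apply.

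(ii) Let $u\ne0$ be a complex vector with $u^TM=\lambda u^T$ and $|\lambda|=\rho$. Put $s_t=\lambda^{-t}u^TX(t)$. By Lemma 1(b), the increments $s_t-s_{t-1}$ have conditional absolute moments of order $\rho^{-t}$. So $s_t$ converges a.s. to a limit $s_\infty$, and $\mathbb E[\,|s_\infty-s_1|\mid X(1)]\le C_1$ for a constant $C_1$.

By Lemma 1(a), $\mathbb P_x(|s_1|\ge2C_1)\ge c$ uniformly in $x$. Markov's inequality then gives $\mathbb P_x(s_\infty\ne0)\ge c/2$ for all $x$. The event $\{s_\infty\ne0\}$ is shift invariant, so it has probability one by Lévy's 0–1 law.

(iii) We compare $X$ with a process that never returns to 0, at a small cost in relative entropy. The idea of a slow shift along a symmetry comes from arguments of Mermin–Wagner type (see [7]). We make the shift random, so that the process seldom meets the regions where the atoms act.

Let $v\ne0$ be a complex vector with $Mv=\lambda v$ and $|\lambda|=1$, and let $T=\operatorname{supp}v$. Let $\tilde X$ be the chain with transition $P_T$ started at 0. Let $\zeta$ be independent of $\tilde X$, with independent $N(0,1)$ real and imaginary parts. We define
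$$z_t=t^{2/3}\operatorname{Re}(\zeta\lambda^tv),\qquad W(t)=\tilde X(t)+z_t,$$
$$h_t=z_{t+1}-Mz_t=\big((t+1)^{2/3}-t^{2/3}\big)\operatorname{Re}(\zeta\lambda^{t+1}v).$$
Almost surely, $T\subset\operatorname{supp}W(t)$ for all $t\ge1$. By Lemma 1(d), $W$ is a Markov chain given $\zeta$. Its step from $x$ at time $t$ has the law $P_T(x,\cdot)$ translated by $h_t$.

When $T\subset\operatorname{supp}x$, the relative entropy of this step with respect to $P(x,\cdot)$ is
$$\ln\frac{Z_\emptyset(x)}{Z_T(x)}+\frac12\,\mathbb E\big(|\xi+h_t|_\Delta^2-|\xi|_\Delta^2\big)\le C\sum_{i\in T}e^{-cm_i(x)^2}+\frac12|h_t|_\Delta^2 ,$$
where $\xi$ is drawn under $P_T(x,\cdot)$ and we used Lemma 1(c) and (e). For the first step, from $x=0$, the same computation gives the bound $C+|h_0|_\Delta^2/2$.

We now average over $\zeta$. First, $\mathbb E|h_t|_\Delta^2\le C(t+1)^{-2/3}$. Next, for $i\in T$ and $t\ge1$,
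$$m_i(W(t))=m_i(\tilde X(t))+t^{2/3}\operatorname{Re}(\zeta\lambda^{t+1}v_i).$$
Given $\tilde X$, this variable is Gaussian with variance $t^{4/3}|v_i|^2$. Hence $\mathbb Ee^{-cm_i(W(t))^2}\le Ct^{-2/3}$.

Let $\mathbb Q$ be the law of $(W(1),\dots,W(t))$, and let $H_t$ be its relative entropy with respect to the law of $(X(1),\dots,X(t))$ under $\mathbb P_0$. The chain rule and the convexity of relative entropy give
$$H_t\le C\sum_{j=1}^tj^{-2/3}\le Ct^{1/3}.$$
For any event $B$ we have $\mathbb Q(B)\ln(1/\mathbb P_0(B))\le H_t+\ln2$. Thus $\mathbb Q(B)\ge1/2$ implies $\mathbb P_0(B)\ge\exp(-Ct^{1/3})$.

This applies to $B=\{\tau>t\}$, which has $\mathbb Q$-probability one. It also applies to $B=\{|X(t)|\ge ct^{2/3}\}$ for small $c$, since $W_i(t)$ has a density bounded by $Ct^{-2/3}$ when $i\in T$. If $\pi$ is invariant, we deduce
$$\pi(|x|\ge ct^{2/3})\ge\pi(\{0\})\exp(-Ct^{1/3}),$$
which proves (iii).

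The two equivalences follow from (i)–(iii) and [C4]. ∎

**The critical case**

Proposition 2 leaves open the existence of an invariant probability when $\rho=1$. The answer depends on the number of roots on the unit circle.

**Proposition 3** *Assume that $\rho=1$ and that $M$ has exactly one eigenvalue of modulus one, counted with algebraic multiplicity. Then there is no invariant probability.*

Proof: This eigenvalue is $\lambda=\pm1$. Let $v$ and $u$ be real right and left eigenvectors with $u^Tv=1$, and let $T=\operatorname{supp}v$. We put $s(x)=u^Tx$ and $z(x)=x-s(x)v$. The map $z$ commutes with $M$, and $M$ has spectral radius less than one on $\ker u^T$.

*Step 1: a corrected coordinate.* By Lemma 1(d), the image under $z$ of the $P_T$-chain is a Markov chain on $\ker u^T$. Call its transition $\bar P$. By Lemma 1(a), it is irreducible and aperiodic, and bounded sets are small. By Lemma 1(b), [C1] applies with $V=1+\|z\|$ for a suitable norm.

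The function $\varphi=P_Ts-\lambda s$ is bounded and depends only on $z(x)$. Let $\mu$ be its mean under the invariant law of $\bar P$. The series
$$g=\sum_{t\ge0}\lambda^{t+1}(\bar P^t\varphi-\mu)$$
satisfies $|g(z)|\le C(1+|z|)$ and $\bar Pg-\lambda g=\mu-\varphi$. So $h=s+g\circ z$ satisfies $P_Th=\lambda h+\mu$.

If $\lambda=1$, we may assume $\mu\ge0$, by changing the signs of $u$ and $v$. If $\lambda=-1$, we may assume $\mu=0$, by adding a constant to $h$. In both cases,
$$|h(x)-s(x)|\le C(1+|z(x)|),\qquad|\lambda h(Y)-h(x)|\le C(1+|z(x)|+|\xi|).\tag{2}$$

For a large even integer $R$, let $\psi=(h-R)_+$ if $\lambda=1$, and $\psi=(|h|-R)_+$ if $\lambda=-1$. Jensen's inequality gives $P_T\psi\ge\psi$. We also have $|\psi(Y)-\psi(x)|\le|\lambda h(Y)-h(x)|$. Below, the constants do not depend on $R$.

Suppose that $\pi$ is an invariant probability for $P$. We apply the computation of Proposition 2(i) to $z(Y)=Mz(x)+z(d+\xi)$. With the second part of [C2], it gives
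$$\int e^{c|z(x)|^2}d\pi<\infty.\tag{3}$$
By (2), the increment of $\psi$ is then integrable under the stationary law. The increment of $\psi\wedge K$ has mean zero, and dominated convergence as $K\to\infty$ yields
$$\int(P\psi-\psi)\,d\pi=0.\tag{4}$$

*Step 2: a lower bound.* Let $B_j=\{|s-\lambda^jj|\le1,\ |z|\le1\}$. These sets have the same volume, and $B_{j+1}$ lies within a bounded distance of $m(x)$ when $x\in B_j$. Lemma 1(a) gives $P(x,B_{j+1})\ge c$ on $B_j$. As $0\in B_0$, we get $\pi(B_R)\ge e^{-CR}$.

Let $x\in B_R$ and $a=h(x)-R$, so that $|a|\le C_1$ for a constant $C_1$. Under $P_T(x,\cdot)$, the variable $D=\lambda h(Y)-h(x)$ has a non-negative mean. By Lemma 1(a) and (2), each of the events $\{D\ge C_1+1\}$ and $\{D\le-C_1-1\}$ has probability at least $c$. Indeed, it suffices to ask that $|z(Y)|\le1$ and that $\lambda s(Y)-s(x)$ belong to a suitable fixed interval.

Now $\psi(x)=a_+$ and $\psi(Y)\ge(a+D)_+$. If $a\le0$, the first event gives $\mathbb E(a+D)_+\ge c$. If $a>0$, the second gives
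$$\mathbb E(a+D)_+=a+\mathbb ED+\mathbb E(a+D)_-\ge a+c .$$
Hence $P_T\psi-\psi\ge c$ on $B_R$, and
$$\int(P_T\psi-\psi)\,d\pi\ge e^{-CR}.\tag{5}$$

*Step 3: comparison of $P$ and $P_T$.* Fix a small $\epsilon>0$ and distinguish three regions.

- On $\{|z|>\epsilon R\}$, (2) gives $|P\psi-P_T\psi|\le C(1+|z|)$. By (3), the integral over this region is at most $Ce^{-cR^2}$.
- On $\{|z|\le\epsilon R,\ |s|<R/2\}$, we have $\psi(Y)=0$ unless $|\xi|\ge cR$. By (2) and Lemma 1(b), $P\psi$ and $P_T\psi$ are at most $Ce^{-cR^2}$.
- On $\{|z|\le\epsilon R,\ |s|\ge R/2\}$, we have $x_i\ne0$ and $|m_i(x)|\ge cR$ for all $i\in T$. Lemma 1(c), (2) and the Cauchy–Schwarz inequality give $|P\psi-P_T\psi|\le CRe^{-cR^2}$.

Thus $\int|P\psi-P_T\psi|\,d\pi\le Ce^{-cR^2}$. For large $R$ this contradicts (4) and (5). ∎

### 4.2 An example

We now show that Proposition 3 does not extend to two roots. Far from finitely many lines, the chain below is essentially a centred planar random walk. Near each line, a zero triggers a push in a fixed direction, the same on both halves of the line. The pushes cannot therefore all point towards the origin. They steer the walk towards a sector where they do, and the noise ejects it from the opposite sector. This mechanism is akin to the noise-induced stabilization of [11].

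**Proposition 4** *For every integer $p\ge3$, there is a well defined model (1) in which $M$ is a projection of rank two, the chain is positive Harris recurrent, and $\int|x|^{p-2}d\pi<\infty$.*

Proof: *Step 1: a Lyapunov function in the plane.* Put $K=p^2+3$. Choose an even integer $N$ such that $\beta=\pi/(2N)$ satisfies $K\beta\le1/4$. The rays whose angles are odd multiples of $\beta$ form $N$ lines $L_1,\dots,L_N$, with unit normals $n_1,\dots,n_N$. Since $N$ is even, we can number them so that $n_1\perp n_2$.

Let $g_0$ be the even $2\pi$-periodic function given by
$$g_0(\theta)=\begin{cases}-(\theta^2+\beta^2)/(2\beta),&0\le\theta\le\beta,\\-\theta,&\beta\le\theta\le\pi-\beta,\\-(\pi-\beta),&\pi-\beta\le\theta\le\pi.\end{cases}$$
On each interval $|\theta-2j\beta|\le\beta$, $j\in\mathbb Z$, we set
$$g(\theta)=g_0(\theta)+\tfrac K2\big(\beta^2-(\theta-2j\beta)^2\big).$$
The function $g$ is continuous. On each of these intervals it is a polynomial, with $g''\le-K$ and $|g'-g_0'|\le1/4$.

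In polar coordinates, let $F=r^pe^{g(\theta)}$. We claim three properties.

(P1) $F\ge0$, and $|F(y+a)-F(y+b)|\le C|a-b|\,(|y|+|a|+|b|)^{p-1}$.

(P2) On each of the $2N$ closed sectors cut out by the lines, $F$ coincides with a homogeneous function which is smooth on a wider sector, away from the origin. Its Laplacian is at most $-c|y|^{p-2}$ on the closed sector.

(P3) For each $j$ there is a vector $v_j$ such that $F(y+v_j)-F(y)\le-c|y|^{p-1}$ whenever $|y|$ is large and $|\langle n_j,y\rangle|\le|y|^{1/2}$.

Property (P1) holds because $g$ is Lipschitz. For (P2), the Laplacian is $r^{p-2}e^g(p^2+g'^2+g'')$, and $p^2+(5/4)^2-K<-1$.

For (P3), let $L_j$ consist of the rays of angles $\theta\in(0,\pi)$ and $\theta-\pi$. The one-sided derivatives of $g_0$ at $\theta$ equal $-1$, unless $\theta=\pi-\beta$, when they lie in $[-1,0]$. Those at $\theta-\pi$ equal $1$, unless $\theta=\beta$, when they lie in $[0,1]$. Put $\gamma=1/2$ if $\theta=\pi-\beta$, and $\gamma=-1/2$ otherwise. Then
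$$g'(\theta\pm)\le\gamma-\tfrac14,\qquad g'((\theta-\pi)\pm)\ge\gamma+\tfrac14 .$$
Let $(e_r,e_\theta)$ be the polar frame at the angle $\theta$, and let $v_j=e_\theta-(\gamma/p)e_r$. The one-sided values of $\langle v_j,\nabla F\rangle$ are $r^{p-1}e^g(g'-\gamma)$ on the first ray and $-r^{p-1}e^g(g'-\gamma)$ on the second. Both are at most $-r^{p-1}e^g/4$.

By continuity and homogeneity, $\langle v_j,\nabla F\rangle\le-c|y|^{p-1}$ in a cone around $L_j$, off the line itself. Integration along the segment $[y,y+v_j]$, which is not parallel to $L_j$, gives (P3).

*Step 2: the model.* Let $\sigma>0$ be small and $q=\sigma^3$. We take $2N+2$ sites: two *carriers* $x^C_1,x^C_2$, $N$ *detectors* $x^D_j$, and $N$ *actuators* $x^A_j$. Define
$$U(x)=x_1^Cn_1+x_2^Cn_2+\sum_{j=1}^N(x_j^A-q)v_j\in\mathbb R^2 .$$
All the $k_{ij}$ and $\alpha_{li}$ are zero. We choose $b_i,c_i,\varepsilon_{li},a_i$ so that $m_i(x)$ and $\sigma_i^2=1/(2b_i)$ are as follows.

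| site $i$ | $m_i(x)$ | $\sigma_i^2$ | $e^{a_i}\sigma_i\sqrt{2\pi}$ |
|---|---|---|---|
| carrier $j$ | $\langle n_j,U(x)\rangle$ | $\sigma^2$ | $1$ |
| detector $j$ | $\langle n_j,U(x)\rangle$ | $1$ | $(1-q)/q$ |
| actuator $j$ | $1$ | $\sigma^2$ | $e^{-1/(2\sigma^2)}(1-q)/q$ |

The coefficient $e_{ij}$ equals $2\ln(q/(1-q))$ between a detector and the actuator with the same number, and is zero otherwise.

We have $M=M_1M_2$, where $M_2$ is the linear part of $U$, and $M_1$ maps $U(x)$ to the linear part of the means. Since $M_2M_1=I_2$, the matrix $M$ is a projection of rank two.

Given $x$, the support of $Y$ equals $A$ with probability proportional to
$$\exp\Big(\sum_{\{i,j\}\subset A}e_{ij}\Big)\prod_{i\in A}e^{a_i}\sigma_i\sqrt{2\pi}\,e^{m_i(x)^2/(2\sigma_i^2)}.$$
Given the support, the non-zero coordinates are independent $N(m_i(x),\sigma_i^2)$ variables.

Write $y=U(x)$ and $y_j=\langle n_j,y\rangle$. The two carriers and the $N$ detector–actuator pairs are independent. Carrier $j$ vanishes with probability $(1+e^{y_j^2/(2\sigma^2)})^{-1}$, and detector $j$ with probability $(1+e^{y_j^2/2})^{-1}$. An actuator is non-zero with probability $1-q$ if its detector vanishes, and with probability $q$ otherwise.

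Consequently, $U(Y)$ has the law of
$$U'=y+\eta+\sum_{j=1}^NI_j(B_j'-B_j)v_j-\sum_{j=1}^2J_j(y_j+\sigma G_j)n_j,$$
where
$$\eta=\sigma(G_1n_1+G_2n_2)+\sum_{j=1}^N(B_j-q)v_j .$$
Here the variables $G_j,B_j,B_j',I_j,J_j$ are independent. The $G_j$ are $N(0,1)$. The variables $B_j$ and $B_j'$ are $N(1,\sigma^2)$ variables multiplied by independent Bernoulli variables of parameters $q$ and $1-q$. The indicators $I_j$ and $J_j$ have the vanishing probabilities of detector $j$ and of carrier $j$.

As $\sigma\to0$, all moments of these variables remain bounded, and
$$\mathbb E\eta=0,\quad\operatorname{Cov}\eta=\sigma^2I_2+O(\sigma^3),\quad\mathbb Ee^{|\eta|^2}\le C,\quad\mathbb E(B_j'-B_j-1)^2\le C\sigma^2.\tag{6}$$

*Step 3: the drift.* In this step the constants do not depend on the small parameter $\sigma$. Let $r=|y|$ be large, let $L_i$ be a line nearest to $y$, and put $t=|y_i|$. For $j\ne i$ we have $|y_j|\ge r\sin\beta$. We estimate four contributions to $\mathbb EF(U')-F(y)$.

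- *The zeros of the carriers.* By (P1), removing the terms in $J_j$ changes $\mathbb EF(U')$ by at most
$$Cr^{p-1}\sum_{j=1}^2(|y_j|+\sigma)e^{-y_j^2/(2\sigma^2)}\le C\sigma r^{p-1}e^{-t^2/2}.$$
We used $|y_j|\ge t$ and $\sigma^2\le1/2$.

- *The distant detectors.* Removing next the terms in $I_j$, $j\ne i$, changes the expectation by at most $Cr^{p-1}e^{-cr^2}\le Cr^{p-3}$.

- *The nearest detector.* Its contribution is
$$(1+e^{t^2/2})^{-1}\,\mathbb E\big[F(y+\eta+(B_i'-B_i)v_i)-F(y+\eta)\big].$$
If $t\le\sqrt r$, then (P3), (P1) and (6) bound the expectation above by $(-c+C\sigma)r^{p-1}$. If $t>\sqrt r$, the whole term is $O(r^{p-1}e^{-r/2})$. For small $\sigma$ it is thus always at most $-cr^{p-1}e^{-t^2/2}+Cr^{p-3}$.

- *The centred noise.* Let $F_1$ be the smooth function given by (P2) for a closed sector containing $y$. On the ball of radius $\sqrt r$ around $y$, the difference $F-F_1$ is $Cr^{p-1}$-Lipschitz, and it vanishes within distance $t$ of $y$. Hence, when $|\eta|\le\sqrt r$,
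$$|F-F_1|(y+\eta)\le Cr^{p-1}|\eta|\mathbf 1_{|\eta|\ge t}.$$
By (6), $\mathbb E|\eta|\mathbf 1_{|\eta|\ge t}\le e^{-t^2/2}\,\mathbb E|\eta|e^{|\eta|^2/2}\le C\sigma e^{-t^2/2}$. The event $\{|\eta|>\sqrt r\}$ has probability at most $Ce^{-r}$. A second order Taylor expansion of $F_1$, together with (P2) and (6), now gives
$$\mathbb EF(y+\eta)-F(y)\le-(c-C\sigma)\sigma^2r^{p-2}+C\sigma r^{p-1}e^{-t^2/2}+Cr^{p-3}.$$

Adding the four estimates, we obtain
$$\mathbb EF(U')-F(y)\le-(c-C\sigma)\big(\sigma^2r^{p-2}+r^{p-1}e^{-t^2/2}\big)+Cr^{p-3}.$$

*Step 4: conclusion.* Fix $\sigma$ so small that $c-C\sigma>0$. For $R$ large enough, a multiple $V$ of $F\circ U$ satisfies $PV\le V-(1+|U|)^{p-2}$ outside $B=\{|U|\le R\}$. On $B$ the function $m$ is bounded. By Lemma 1, $B$ is small and $PV$ is bounded on it.

By [C2], the chain is positive Harris recurrent and $\int|U|^{p-2}d\pi<\infty$. Since $|Y|\le C(1+|U(x)|)+|\xi|$, invariance gives $\int|x|^{p-2}d\pi<\infty$. ∎

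By Proposition 2(iii), these chains are not geometrically ergodic. We do not obtain a criterion for positive recurrence when $\rho=1$ and there are several roots on the unit circle. Nor do we know whether a single model with $\rho=1$ can have an invariant law with moments of all orders.

**Cooperative models**

For the cooperative models of [9], a mild connectivity assumption rules out this phenomenon. Recall that a non-negative matrix is primitive if one of its powers has only positive entries.

**Proposition 5** *Assume that the model (1) is well defined, that all $k_{ij}$ and $\varepsilon_{li}$ are non-negative, and that $\Gamma$ is primitive. An invariant probability exists if and only if there are positive numbers $\omega_i$ such that*
$$\sum_{j\ne i}k_{ij}\omega_j+\sum_l\varepsilon_{li}\omega_l<2b_i\omega_i\quad\text{for all }i\in S.\tag{7}$$
*The chain is then geometrically ergodic.*

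Proof: Write $\Delta=D-K$, with $D$ diagonal and $K$ the matrix of the $k_{ij}$. The eigenvalues of the symmetric non-negative matrix $D^{-1/2}KD^{-1/2}$ are less than one. By the Perron–Frobenius theorem, so is its spectral radius. Hence $\Delta^{-1}=\sum_{j\ge0}(D^{-1}K)^jD^{-1}\ge D^{-1}$ entrywise, and $M\ge D^{-1}\Gamma$ is primitive.

It follows that $\rho$ is a simple eigenvalue of $M$ and the only one of modulus $\rho$. By Propositions 2 and 3, an invariant probability exists if and only if $\rho<1$.

Condition (7) reads $\Delta(I-M)\omega>0$. If it holds, then $M\omega<\omega$, and so $\rho<1$. Conversely, if $\rho<1$, then $\omega=(I-M)^{-1}\Delta^{-1}\mathbf 1$ is positive and satisfies (7). ∎

If moreover $b_i=b$, $\sum_jk_{ij}=k$ and $\sum_l\varepsilon_{li}=\varepsilon$ do not depend on $i$, then $\rho=\varepsilon/(2b-k)$. The criterion becomes $k+\varepsilon<2b$.

## 5 Application

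The motion textures of [9] are fitted with $k_{ij}=0$, a constant $b$, and a past neighbourhood of nine pixels. The coefficient $\varepsilon_C$ is attached to the centre. Each of $\varepsilon_H,\varepsilon_V,\varepsilon_D,\varepsilon_{AD}$ is attached to two opposite neighbours. Here $M=\Gamma/(2b)$, so on any finite grid, with periodic or truncated neighbourhoods,
$$\rho\le\frac{|\varepsilon_C|+2(|\varepsilon_H|+|\varepsilon_V|+|\varepsilon_D|+|\varepsilon_{AD}|)}{2b}.$$
The estimates in Tables 1 and 2 of [9] give the following values, rounded upwards.

| | Grass 1 | Grass 2 | Steam | River |
|---|---|---|---|---|
| Bound on $\rho$ | 0.39 | 0.32 | 0.18 | 0.80 |

By Proposition 2, all four fitted models are geometrically ergodic, and their invariant laws have sub-Gaussian tails. The ergodicity on which the pseudo-likelihood estimation of [9] relies therefore holds at these parameter values.
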